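\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\akl}{\alpha_{\{k,l\}}}

\title{\bf Matching Error Bounds for the Entropy Approximation\\ of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a Gaussian mixture is often replaced by the average entropy of its components plus the entropy of its mixing coefficients. Furuya, Kusumoto, Taniguchi, Kanno and Suetake bounded the resulting error from both sides, but their bounds have different exponents and depend on the dimension. In this paper, we give explicit upper and lower bounds whose ratio is $\sqrt6\,(K-1)/\log_2K$, where $K$ is the number of components. They hold for all dimensions, means, covariance matrices and mixing coefficients. The main step is to show that the overlap of two Gaussians is a log-concave function of the logarithm of their relative weight. We prove that bounds built from affine invariants of pairs of components cannot improve this ratio by more than $O(\sqrt{\log K})$. We also study the largest error compatible with a separation $\alpha$. For fixed $K$ it is asymptotic to $c_*(K-1)\alpha e^{-\alpha^2/2}/\sqrt{2\pi}$, with an explicit constant $c_*\approx0.2787$. As $K\to\infty$, it tends to zero if and only if $\alpha^2-2\log K+\log\log K\to\infty$.
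\end{abstract}

\section{Introduction}

Gaussian mixtures are a standard model for multimodal distributions, and their entropy enters variational inference and the analysis of communication channels. Since the entropy $H[q]$ of a mixture $q$ is not available in closed form, it is often computed as if the components did not overlap. This gives the approximate entropy $\widetilde H[q]$ in \eqref{eq:approx}, which is cheap to evaluate in any dimension.

\citet[Theorem 4.2]{furuya} estimated the error in terms of the separation $\akl$ of the components (see Definition~\ref{def:alpha}). For $K$ components in $\R^m$ with mixing coefficients $\pi_k$, they proved
\begin{equation}\label{eq:old}
\bigl|H[q]-\widetilde H[q]\bigr|\le\frac{4}{(1-s)^{m/4}}\sum_{k<l}\sqrt{\pi_k\pi_l}\,\exp\Bigl(-\frac{s\akl^2}{4}\Bigr),\qquad s\in[0,1),
\end{equation}
together with a lower bound. Even for two equally weighted components with a common covariance matrix, these bounds only place the error between the orders $e^{-2\alpha^2}$ and $e^{-\alpha^2/4}$. They asked for improved bounds that give a necessary and sufficient condition for the error to vanish, without restrictions on the covariance matrices. We answer this by determining the order of the error itself. We prove the following results.

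\begin{itemize}
\item {\bf (Main result: Matching error bounds)} We define an explicit quantity $S[q]$ and show that the error lies between $\frac{\log_2K}{K-1}\frac{S[q]}{\sqrt{12}}$ and $\frac{S[q]}{\sqrt2}$ for every Gaussian mixture (Theorem~\ref{thm:main}). For two components the bounds differ by the factor $\sqrt6$. The upper bound is always smaller than \eqref{eq:old}.

\item {\bf (Optimal bounds in terms of separation)} We give dimension-free upper bounds that use only $\pi_k$ and $\akl$ (Theorem~\ref{thm:alpha}). They yield the worst-case error with its exact leading constant, and the exact separation needed when $K$ grows (Theorem~\ref{thm:worst}). A probabilistic bound follows (Corollary~\ref{cor:prob}).

\item {\bf (Limit of pairwise bounds)} We construct two arbitrarily well separated mixtures that agree pair by pair up to affine maps, but whose errors differ by a factor of order at least $K/(\log K)^{3/2}$ (Theorem~\ref{thm:barrier}). Hence the dependence on $K$ in the main result is nearly optimal among pairwise bounds.
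\end{itemize}

\section{Related work}

The approximation $\widetilde H[q]$ appears as an upper bound for the entropy in \citet{huber}. Apart from \citet{furuya}, the closest work is \citet{kt}. It bounds the entropy of a mixture on one side by pairwise Chernoff divergences and on the other by pairwise Kullback--Leibler divergences. These bounds contain no dimensional prefactor. However, the ratio of the resulting upper and lower bounds on the error is unbounded already for $K=2$, and both can have the wrong exponent (see Section~\ref{sec:examples}). \citet{melbourne} bound the entropy of general mixtures using total variation distances and, for separated components, tail probabilities that depend on the dimension. More recently, \citet{lee} gave closed-form bounds and approximations based on the $L^2$ inner products of the components. For a fixed one-dimensional set of means and a common variance tending to zero, \citet{alvarado} found the exact asymptotics of the error. We are not aware of earlier explicit bounds that match up to a constant uniformly over covariance matrices and mixing coefficients.

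Our quantity $S[q]$ is built from the saddlepoint formula of \citet{daniels}. Such formulas are classical in asymptotic problems \citep{br}, and their relative error for ratios of Gaussian quadratic forms was studied by \citet{bp}. We control the relative error by a log-concavity property of pairs of Gaussians (Lemma~\ref{lem:lc}), combined with an inequality of \citet{fradelizi}. The passage from two components to $K$ components uses an entropy inequality of \citet{bc}. For the bounds in terms of separation, we use the linear discriminant of \citet{ab} and the relation between guessing and entropy due to \citet{massey}.

\section{Entropy approximation and its error}

Let $K\ge2$, $[K]=\{1,\dots,K\}$, and
\[
q=\sum_{k=1}^Kf_k,\qquad f_k=\pi_kp_k,\qquad p_k(w)=\N(w\,|\,\mu_k,\Sigma_k),\quad w\in\R^m,
\]
where $\pi_k>0$, $\sum_k\pi_k=1$, and each $\Sigma_k$ is positive definite. We write $|\Sigma|$ for the determinant and $\|x\|_\Sigma^2=x\cdot\Sigma^{-1}x$. The standard normal density is $\phi$, and $Q(x)=\int_x^\infty\phi$. The entropy is $H[q]=-\int q\log q$, and its approximation is
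\begin{equation}\label{eq:approx}
\widetilde H[q]\coloneqq-\sum_{k=1}^K\int f_k\log f_k=\frac m2\log(2\pi e)+\frac12\sum_{k=1}^K\pi_k\log|\Sigma_k|-\sum_{k=1}^K\pi_k\log\pi_k .
\end{equation}
The error is
\begin{equation}\label{eq:Delta}
\Delta[q]\coloneqq\widetilde H[q]-H[q]=\sum_{k=1}^K\int f_k\log\frac q{f_k}\ \ge0 .
\end{equation}
It is the conditional entropy of the component label given the sample. The corresponding quantity for one pair of components is
\[
E_{k,l}\coloneqq\int h(f_k,f_l)\,dw,\qquad h(a,b)\coloneqq a\log\Bigl(1+\frac ba\Bigr)+b\log\Bigl(1+\frac ab\Bigr).
\]

\section{Sharp error analysis of the entropy approximation}

Our main result is stated in terms of the following quantities.

\begin{dfn}\label{def:S}
For $k\ne l$ and $t\in(0,1)$, let $M_t=t\Sigma_k+(1-t)\Sigma_l$ and
\begin{align*}
C_{k,l}(t)&\coloneqq\frac{t(1-t)}2\|\mu_k-\mu_l\|_{M_t}^2+\frac12\log\frac{|M_t|}{|\Sigma_k|^t|\Sigma_l|^{1-t}},\\
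\Psi_{k,l}(t)&\coloneqq(1-t)\log\pi_k+t\log\pi_l-C_{k,l}(t)+\log\frac{\pi}{t(1-t)\sin(\pi t)}.
\end{align*}
The function $\Psi_{k,l}$ is strictly convex and has a unique minimizer $t_{k,l}\in(0,1)$ (Lemma~\ref{lem:pair}). We define
\[
S_{k,l}\coloneqq\frac{\exp\Psi_{k,l}(t_{k,l})}{\sqrt{\Psi_{k,l}''(t_{k,l})}},\qquad S[q]\coloneqq\sum_{k<l}S_{k,l}.
\]
\end{dfn}

\noindent{\bf Interpretation of $S$:}
The function $C_{k,l}$ is the Chernoff divergence, that is,
\begin{equation}\label{eq:chernoff}
\int p_k^{1-t}p_l^t\,dw=e^{-C_{k,l}(t)}
\end{equation}
(see, e.g., \citealp[Section IV]{kt}). It detects differences between covariance matrices as well as between means. The last term of $\Psi_{k,l}$ comes from the function $h$, and the denominator of $S_{k,l}$ supplies the prefactor that a Chernoff bound loses. Evaluating $S_{k,l}$ requires one scalar convex minimization and no integration.

\subsection{General mixture case}

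\begin{thm}\label{thm:main}
For every Gaussian mixture with $K\ge2$ components,
\begin{equation}\label{eq:main}
\frac{\log_2K}{K-1}\cdot\frac{S[q]}{\sqrt{12}}\ \le\ \bigl|H[q]-\widetilde H[q]\bigr|\ \le\ \frac{S[q]}{\sqrt2}.
\end{equation}
\end{thm}

The proof first compares $\Delta[q]$ with $\sum_{k<l}E_{k,l}$. We then show that $\lambda\mapsto\int h(f_k,e^\lambda f_l)$ is log-concave and has Laplace transform $\exp\Psi_{k,l}$. After an exponential tilt and normalization, $E_{k,l}$ becomes the value of a log-concave density at its mean, which the variance determines up to the factor $\sqrt6$. See Appendix~\ref{app:main}.

\begin{rem}
We note three points about Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] Along any sequence of mixtures with bounded $K$, the error tends to zero if and only if $S[q]\to0$, and the two have the same order. The dimension and all other parameters may vary freely. This answers the first question in \citet[Section 6]{furuya}. A qualitative criterion also follows from classical inequalities for the Bhattacharyya coefficient \citep{kailath,lin}, but those lose a square and do not give the order.
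\item[(ii)] By Lemmas~\ref{lem:pair} and \ref{lem:sep},
\[
\frac{S_{k,l}}{\sqrt2}\le\sqrt6\,E_{k,l}\le2\sqrt6\,(\log2)\sqrt{\pi_k\pi_l}\,e^{-\akl^2/4}.
\]
Since $2\sqrt6\log2<4$, the upper bound in \eqref{eq:main} is smaller than \eqref{eq:old} for every mixture and every $s$.
\item[(iii)] The factor $(\log_2K)/(K-1)$ has the best possible order in \eqref{eq:main}. For $K$ identical components with equal weights, $\Delta[q]=\log K$ and $S[q]=2\pi(K-1)/\sqrt{8+\pi^2}$.
\end{itemize}
\end{rem}

\subsection{Separated mixture case}

We next ask what can be said when only the separation of \citet{furuya} is known.

\begin{dfn}\label{def:alpha}
Let $\akl$ be the largest $\alpha\ge0$ for which the ellipsoids $\{\|w-\mu_k\|_{\Sigma_k}<\alpha\}$ and $\{\|w-\mu_l\|_{\Sigma_l}<\alpha\}$ are disjoint. Let $\mathcal W(K,\alpha)$ be the supremum of $\Delta[q]$ over all $K$-component Gaussian mixtures, in all dimensions, with $\akl\ge\alpha$ for all $k\ne l$. We also set
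\[
g(u)\coloneqq(1+u)\log(1+u)-u\log u,\qquad
c_*\coloneqq\max_{s>0}\frac{s-1+(s+1)e^{-2s}}{s^2}\approx0.2787 .
\]
\end{dfn}

\begin{thm}\label{thm:alpha}
For every Gaussian mixture,
\begin{align}
\bigl|H[q]-\widetilde H[q]\bigr|&\le\sum_{k<l}\max(\pi_k,\pi_l)\,\bigl(c_*\akl+8\bigr)\,\phi(\akl),\label{eq:alpha1}\\
\bigl|H[q]-\widetilde H[q]\bigr|&\le g\Bigl(\sum_{k<l}(\pi_k+\pi_l)\,Q(\akl)\Bigr).\label{eq:alpha2}
\end{align}
\end{thm}

Both bounds use the projection of each pair onto its separating direction. For \eqref{eq:alpha1} we insert a trial likelihood ratio into Gibbs' inequality. For \eqref{eq:alpha2} we bound the expected rank of the true label. See Appendix~\ref{app:alpha}.

The next theorem shows that \eqref{eq:alpha1} is optimal for large separation, and that \eqref{eq:alpha2} gives the correct threshold for large $K$.

\begin{thm}\label{thm:worst}
\leavevmode
\begin{itemize}
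\item[\rm(i)] If $\alpha\to\infty$ and $\log K=o(\alpha^2)$, in particular if $K$ is fixed, then
\[
\mathcal W(K,\alpha)=(c_*+o(1))\,(K-1)\,\alpha\,\phi(\alpha).
\]
\item[\rm(ii)] There is a universal constant $c_0>0$ such that, for all $K\ge2$ and $\alpha\ge0$,
\[
\log(1+c_0u)\le\mathcal W(K,\alpha)\le g(u),\qquad u=(K-1)Q(\alpha).
\]
\end{itemize}
\end{thm}

The lower bounds come from components that are thin in one coordinate each. See Appendix~\ref{app:worst}.

\begin{rem}
Since $g(u)\le\log(1+u)+1$, part (ii) gives $\mathcal W(K,\alpha)=\log(1+u)+O(1)$ uniformly. It also shows that $\mathcal W(K,\alpha)\to0$ if and only if $KQ(\alpha)\to0$. If $K\to\infty$ and $\alpha^2=2\log K-\log\log K+b$ with $b$ fixed, then $KQ(\alpha)\to e^{-b/2}/\sqrt{4\pi}$. Thus, for $K\to\infty$, separation alone guarantees a vanishing error exactly when
\[
\alpha^2-2\log K+\log\log K\to+\infty .
\]
\end{rem}

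Theorem~\ref{thm:alpha} also applies to the random model of \citet[Corollary 4.7]{furuya}.

\begin{cor}\label{cor:prob}
Fix the mixing coefficients and let $c>0$. Suppose that for all $k\ne l$,
\[
\frac{\Sigma_k^{-1/2}(\mu_k-\mu_l)}{1+\|\Sigma_k^{-1/2}\Sigma_l^{1/2}\|_{\rm op}}\sim\N(0,c^2I).
\]
Then, for $\varepsilon>0$,
\[
P\Bigl(\bigl|H[q]-\widetilde H[q]\bigr|\ge\varepsilon\Bigr)\le\frac1\varepsilon\,g\Bigl(\frac{K-1}2(1+c^2)^{-m/2}\Bigr).
\]
\end{cor}

The proof is in Appendix~\ref{app:alpha}. The right-hand side tends to zero for every $c>0$ as long as $K=o((1+c^2)^{m/2})$. Hence the condition $c>1$, whose optimality \citet{furuya} left open, is unnecessary. This qualitative conclusion can also be drawn, with a smaller exponent, from the bound of \citet{kt} and Lemma~\ref{lem:sep}.

\subsection{Many-component case}

Finally, we examine the gap between the two sides of \eqref{eq:main} for large $K$. Call two mixtures $q,q'$ on $\R^m$ \emph{pairwise equivalent} if they have the same mixing coefficients and, for each $k\ne l$, some invertible affine map sends the $k$-th and $l$-th components of $q$ to those of $q'$.

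\begin{thm}\label{thm:barrier}
There is a universal constant $c_1>0$ with the following property. For every $K\ge2$ and $\alpha\ge0$, there are pairwise equivalent mixtures $q,q'$ on $\R^K$, each with $K$ equally weighted components and all $\akl\ge\alpha$, such that
\[
\Delta[q]\ge c_1\frac{K}{(\log K)^{3/2}}\,\Delta[q'].
\]
\end{thm}

The components of $q$ concentrate near hyperplanes, which meet two at a time in different places. Those of $q'$ concentrate near lines through a single point. See Appendix~\ref{app:barrier}.

\begin{rem}
The error bounds in \citet[Theorem 4.2]{furuya}, in \citet{kt}, and in Theorem~\ref{thm:main} each take the same value on pairwise equivalent mixtures. Any valid upper and lower bounds with this property must differ by a factor of at least $c_1K/(\log K)^{3/2}$ on some mixture, however large a separation is assumed. The ratio in \eqref{eq:main} is therefore within $O(\sqrt{\log K})$ of the best possible in this class.
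\end{rem}

\section{Examples}\label{sec:examples}

We compare the bounds for $K=2$ and $\pi_1=\pi_2=1/2$.

First, let $\Sigma_1=\Sigma_2$ and $\alpha=\alpha_{\{1,2\}}$. Then $C_{1,2}(t)=2\alpha^2t(1-t)$, $t_{1,2}=1/2$, and
\[
S[q]=\frac{2\pi e^{-\alpha^2/2}}{\sqrt{8+\pi^2+4\alpha^2}}.
\]
The error therefore has order $e^{-\alpha^2/2}/(1+\alpha)$, in agreement with \citet{alvarado}. The bounds of \citet{kt} are $\log(1+e^{-2\alpha^2})$ and $\log(1+e^{-\alpha^2/2})$. The worst case in Theorem~\ref{thm:worst}(i), which uses unequal covariance matrices, exceeds the error in this example by a factor of order $\alpha^2$.

Second, let $\mu_1=\mu_2$ and $\Sigma_2=2\Sigma_1$. Then $\alpha_{\{1,2\}}=0$, so the right-hand side of \eqref{eq:old} is at least $2$. Here $C_{1,2}(t)=\frac m2\{\log(2-t)-(1-t)\log2\}$, which is largest at $t=2-1/\log2$. By Theorem~\ref{thm:main}, the error has order
\[
m^{-1/2}e^{-bm},\qquad b=\tfrac12(\log2-1-\log\log2)\approx0.0298 .
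\]
The best upper bound of \citet{kt} has exponent $\frac14\log\frac98\approx0.0294$, and their lower bound has exponent $\frac12\log2-\frac14\approx0.0966$. Both differ from the error by a factor exponential in $m$.

\section{Limitations and future work}

\begin{itemize}
\item The constants $1/\sqrt{12}$ and $1/\sqrt2$ come from general log-concave densities. We do not claim that they are optimal in \eqref{eq:main}.
\item A factor of order $\sqrt{\log K}$ separates Theorems~\ref{thm:main} and \ref{thm:barrier}. For particular mixtures with many strongly overlapping components, the bounds of \citet{kt} and the lower bound of \citet{furuya} can be sharper than \eqref{eq:main}.
\item When $u=(K-1)Q(\alpha)$ is small, Theorem~\ref{thm:worst}(ii) determines $\mathcal W(K,\alpha)$ only up to a factor of order $\log(1/u)$. Part (i) closes this gap when $\log K=o(\alpha^2)$.
\item We have not treated the derivatives of the error with respect to the parameters.
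\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Alvarado et al.(2014)]{alvarado} A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell, and T.~Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. \emph{IEEE Trans. Inf. Theory}, 60, 2014. arXiv:1212.6526.
\bibitem[Anderson and Bahadur(1962)]{ab} T.~W. Anderson and R.~R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. \emph{Ann. Math. Statist.}, 33:420--431, 1962.
\bibitem[Bahadur and Ranga Rao(1960)]{br} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31:1015--1027, 1960.
\bibitem[Bristiel and Caputo(2024)]{bc} A.~Bristiel and P.~Caputo. Entropy inequalities for random walks and permutations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 60, 2024. arXiv:2109.06009.
\bibitem[Butler and Paolella(2008)]{bp} R.~W. Butler and M.~S. Paolella. Uniform saddlepoint approximations for ratios of quadratic forms. \emph{Bernoulli}, 14:140--154, 2008.
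\bibitem[Daniels(1954)]{daniels} H.~E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.}, 25:631--650, 1954.
\bibitem[Fradelizi(1999)]{fradelizi} M.~Fradelizi. Hyperplane sections of convex bodies in isotropic position. \emph{Beitr\"age Algebra Geom.}, 40:163--183, 1999.
\bibitem[Furuya et al.(2022)]{furuya} T.~Furuya, H.~Kusumoto, K.~Taniguchi, N.~Kanno, and K.~Suetake. Theoretical error analysis of entropy approximation for Gaussian mixtures. arXiv:2202.13059, 2022.
\bibitem[Huber et al.(2008)]{huber} M.~F. Huber, T.~Bailey, H.~Durrant-Whyte, and U.~D. Hanebeck. On entropy approximation for Gaussian mixture random vectors. In \emph{IEEE Int. Conf. on Multisensor Fusion and Integration for Intelligent Systems}, 2008.
\bibitem[Kailath(1967)]{kailath} T.~Kailath. The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Trans. Commun. Technol.}, 15:52--60, 1967.
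\bibitem[Kolchinsky and Tracey(2017)]{kt} A.~Kolchinsky and B.~D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy}, 19:361, 2017. Corrected version: arXiv:1706.02419.
\bibitem[Lee(2026)]{lee} N.~Lee. On the entropy of general mixture distributions. arXiv:2602.15303, 2026.
\bibitem[Lin(1991)]{lin} J.~Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Trans. Inf. Theory}, 37:145--151, 1991.
\bibitem[Massey(1994)]{massey} J.~L. Massey. Guessing and entropy. In \emph{Proc. IEEE Int. Symp. Inf. Theory}, page 204, 1994.
\bibitem[Melbourne et al.(2022)]{melbourne} J.~Melbourne, S.~Talukdar, S.~Bhaban, M.~Madiman, and M.~V. Salapaka. The differential entropy of mixtures: new bounds and applications. \emph{IEEE Trans. Inf. Theory}, 68, 2022. arXiv:1805.11257.
\bibitem[Melbourne et al.(2025)]{mrtt} J.~Melbourne, M.~Roysdon, C.~Tang, and T.~Tkocz. From simplex slicing to sharp reverse H\"older inequalities. arXiv:2505.00944, 2025.
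\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\end{thebibliography}

\appendix
\part*{Appendix}
\section{Proofs in Section 4}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The theorem follows by inserting Lemma~\ref{lem:pair} into Lemma~\ref{lem:reduce}.

\begin{lem}\label{lem:reduce}
\[
\frac{\log_2K}{K-1}\sum_{k<l}E_{k,l}\le\Delta[q]\le\sum_{k<l}E_{k,l}.
\]
\end{lem}
\begin{proof}
Let $a_1,\dots,a_K>0$, $A=\sum_ka_k$, and $\mathcal H=\sum_ka_k\log(A/a_k)$. Since $A/a_k\le\prod_{l\ne k}(1+a_l/a_k)$, we have $\mathcal H\le\sum_{k<l}h(a_k,a_l)$.

In the other direction, \citet[Theorem 1.1]{bc}, for blocks of size two, states that
\[
\frac{K-1}{\log_2K}\sum_ka_k\log\frac{Ka_k}A\le\sum_{k<l}\Bigl(a_k\log\frac{2a_k}{a_k+a_l}+a_l\log\frac{2a_l}{a_k+a_l}\Bigr).
\]
The left-hand side is $(K-1)A\log2-\frac{K-1}{\log_2K}\mathcal H$, and the right-hand side is $(K-1)A\log2-\sum_{k<l}h(a_k,a_l)$. Hence $\sum_{k<l}h(a_k,a_l)\le\frac{K-1}{\log_2K}\mathcal H$. Take $a_k=f_k(w)$ in both inequalities and integrate.
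\end{proof}

\begin{lem}\label{lem:lc}
For any two components, the functions
\[
G(\lambda)=\int\min(f_k,e^\lambda f_l)\,dw,\qquad F(\lambda)=\int h(f_k,e^\lambda f_l)\,dw
\]
are positive, finite and log-concave on $\R$. They satisfy
\begin{equation}\label{eq:FG}
F(\lambda)=\int_\R\frac{G(\lambda+s)}{1+e^s}\,ds .
\end{equation}
\end{lem}
\begin{proof}
Positivity is clear, and finiteness follows from $h(a,b)\le a+b$. We use the theorem of \citet{prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

We have $G(\lambda)=\pi_kG_0(\lambda+\log(\pi_l/\pi_k))$, where $G_0(\lambda)=\int\min(p_k,e^\lambda p_l)$. The function $G_0$ is unchanged when the same invertible affine map is applied to both Gaussians. We may therefore assume that $\Sigma_l=I$ and that $\Sigma_k$ is diagonal.

Write $w=(x,y)$, where $x$ collects the coordinates in which the entry of $\Sigma_k$ is at least $1$. Both densities factor, say $p_k=a_k(x)b_k(y)$ and $p_l=a_l(x)b_l(y)$, where the factor of an empty block is $1$. Then
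\[
A(x)=\log\frac{a_k(x)}{a_l(x)}\ \text{ is convex},\qquad B(y)=\log\frac{b_k(y)}{b_l(y)}\ \text{ is concave}.
\]
Consider
\[
J(\lambda,u,x,y)=a_k(x)\,b_l(y)\,e^{\lambda-u}\,\mathbf 1\{A(x)\le u,\ \lambda-u\le B(y)\}.
\]
The set in the indicator is convex, so $J$ is jointly log-concave. Integrating over $u\ge\max(A(x),\lambda-B(y))$ gives
\[
\int_\R J\,du=a_k(x)b_l(y)\min\bigl(e^{\lambda-A(x)},e^{B(y)}\bigr)=\min\bigl(e^\lambda p_l(w),p_k(w)\bigr).
\]
Thus $G_0(\lambda)=\int J\,du\,dx\,dy$ is log-concave, and so is $G$.

For $a,b>0$, the substitution $r=e^s$ gives
\[
\int_\R\frac{\min(a,e^sb)}{1+e^s}\,ds=\int_0^{a/b}\frac{b\,dr}{1+r}+\int_{a/b}^\infty\frac{a\,dr}{r(1+r)}=h(a,b).
\]
By Tonelli's theorem this proves \eqref{eq:FG}. The integrand in \eqref{eq:FG} is jointly log-concave in $(\lambda,s)$, so $F$ is log-concave.
\end{proof}

The next lemma is due to \citet{fradelizi}.

\begin{lem}\label{lem:frad}
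Let $\rho>0$ be a log-concave probability density on $\R$ with mean $0$ and variance $v$. Then $\frac1{12}\le\rho(0)^2v\le\frac12$.
\end{lem}
\begin{proof}
By \citet[Theorem 8]{fradelizi} (see also \citealp[Corollary 7]{mrtt}), every even convex function $\psi$ satisfies
\[
\int\psi(x)\rho(x)\,dx\le\int\psi(x)\rho(0)e^{-2\rho(0)|x|}\,dx.
\]
Taking $\psi(x)=x^2$ gives the upper bound.

We include a short proof of the lower bound. By log-concavity, $\rho(x)\le\rho(0)e^{-\beta x}$ for some $\beta\in\R$. Suppose that $\bar\rho(x)=\rho(0)e^{-\beta x}\mathbf 1_{[a,b]}(x)$ is a probability density with mean $0$. Then $(x-a)(x-b)(\rho-\bar\rho)\ge0$ everywhere, and integration shows that $v$ is at least the variance of $\bar\rho$. If $\beta=0$, the uniform density on the centered interval of length $1/\rho(0)$ gives the claim.

If $\beta\ne0$, we reflect and rescale so that $\beta=1$. Then
\[
1=\int(1+x)\rho(x)\,dx<\rho(0)\int_{-1}^\infty(1+x)e^{-x}\,dx=e\rho(0).
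\]
Let $\rho_r$ be the mean-zero density proportional to $e^{-x}$ on an interval of length $2r$. Its value at zero and its variance are
\[
\rho_r(0)=\frac{e^{r\coth r-1}}{2\sinh r},\qquad v_r=1-\frac{r^2}{\sinh^2r}\ge\frac{r^2}{3+r^2},
\]
where we used $\sinh^2r\ge r^2+r^4/3$. As $\rho_r(0)$ tends to $\infty$ for $r\to0$ and to $1/e$ for $r\to\infty$, we can choose $r$ with $\rho_r(0)=\rho(0)$. Then $v\ge v_r$. The function $D(r)=2r\rho_r(0)$ satisfies $D(0+)=1$ and $(\log D)'=v_r/r\ge r/(3+r^2)$. Hence $D(r)^2\ge1+r^2/3$, and
\[
\rho(0)^2v\ge\frac{1+r^2/3}{4r^2}\cdot\frac{r^2}{3+r^2}=\frac1{12}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:pair}
The function $\Psi_{k,l}$ has a positive second derivative and a unique minimizer in $(0,1)$. Moreover,
\[
\frac{S_{k,l}}{\sqrt{12}}\le E_{k,l}\le\frac{S_{k,l}}{\sqrt2}.
\]
\end{lem}
\begin{proof}
For $t\in(0,1)$ and $a,b>0$,
\[
\int_\R e^{-t\lambda}\min(a,e^\lambda b)\,d\lambda=\frac{a^{1-t}b^t}{t(1-t)},\qquad\int_\R\frac{e^{ts}}{1+e^s}\,ds=\frac\pi{\sin(\pi t)}.
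\]
With \eqref{eq:FG}, \eqref{eq:chernoff} and Tonelli's theorem, these give
\[
\int_\R e^{-t\lambda}F(\lambda)\,d\lambda=\frac\pi{t(1-t)\sin(\pi t)}\int f_k^{1-t}f_l^t\,dw=e^{\Psi_{k,l}(t)}.
\]
Thus $\rho^{(t)}(\lambda)=e^{-t\lambda-\Psi_{k,l}(t)}F(\lambda)$ is a probability density, and it is positive and log-concave by Lemma~\ref{lem:lc}. Differentiating the Laplace transform shows that its mean is $-\Psi_{k,l}'(t)$ and its variance is $\Psi_{k,l}''(t)>0$.

Since $C_{k,l}$ is bounded on $(0,1)$, the function $\Psi_{k,l}$ tends to $+\infty$ at both endpoints. It therefore has a unique minimizer $t=t_{k,l}$, at which $\rho^{(t)}$ has mean $0$. Finally, $E_{k,l}=F(0)=e^{\Psi_{k,l}(t)}\rho^{(t)}(0)$, and Lemma~\ref{lem:frad} completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:alpha} and Corollary~\ref{cor:prob}}\label{app:alpha}

The first part of the next lemma identifies $\akl$ with the separation of \citet{ab}.

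\begin{lem}\label{lem:sep}
Let $\alpha=\akl$. Then
\begin{equation}\label{eq:AB}
\alpha=\max_{v\ne0}\frac{v\cdot(\mu_l-\mu_k)}{\sqrt{v\cdot\Sigma_kv}+\sqrt{v\cdot\Sigma_lv}}.
\end{equation}
After possibly exchanging $k$ and $l$, there are $\sigma\in(0,1]$ and an affine function $\xi:\R^m\to\R$ whose law is $\N(0,1)$ under $p_k$ and $\N(\alpha(1+\sigma),\sigma^2)$ under $p_l$. Moreover, $\int\sqrt{p_kp_l}\le e^{-\alpha^2/4}$ and
\begin{equation}\label{eq:crude}
\int\min(f_k,f_l)\le(\pi_k+\pi_l)Q(\alpha),\qquad E_{k,l}\le2(\log2)\sqrt{\pi_k\pi_l}\,e^{-\alpha^2/4}.
\end{equation}
\end{lem}
\begin{proof}
Two open convex sets are disjoint if and only if a hyperplane separates them. The image of $\{\|w-\mu\|_\Sigma<r\}$ under $w\mapsto v\cdot w$ is the open interval with center $v\cdot\mu$ and radius $r\sqrt{v\cdot\Sigma v}$. This proves \eqref{eq:AB}. Take a maximizer $v$. Exchanging $k,l$ and replacing $v$ by $-v$ if necessary, assume $v\cdot\Sigma_lv\le v\cdot\Sigma_kv$. Then $\xi(w)=v\cdot(w-\mu_k)/\sqrt{v\cdot\Sigma_kv}$ has the stated laws.

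The half-space $\{\xi>\alpha\}$ has probability $Q=Q(\alpha)$ under $p_k$ and $1-Q$ under $p_l$. This gives the first bound in \eqref{eq:crude}. By the Cauchy--Schwarz inequality on the half-space and on its complement,
\[
\Bigl(\int\sqrt{p_kp_l}\Bigr)^2\le4Q(1-Q)=1-(1-2Q)^2\le e^{-\alpha^2/2}.
\]
The last step compares the standard Gaussian measure of the square $[-\alpha,\alpha]^2$ with that of its inscribed disc. The second bound in \eqref{eq:crude} now follows from the inequality $h(a,b)\le2(\log2)\sqrt{ab}$ (\citealp{lin}; it is also the first inequality of (2.3) in \citealp{bc}).
\end{proof}

Integration by parts gives
\begin{equation}\label{eq:gamma}
\gamma(s)\coloneqq\frac s2\int_0^2e^{-sv}v(2-v)\,dv=\frac{s-1+(s+1)e^{-2s}}{s^2}.
\end{equation}
This function is positive and tends to $0$ at $0$ and at $\infty$, so it attains its maximum $c_*$.

\begin{lem}\label{lem:cstar}
With $\alpha=\akl$, we have $E_{k,l}\le\max(\pi_k,\pi_l)(c_*\alpha+8)\phi(\alpha)$.
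\end{lem}
\begin{proof}
For $\alpha\le3/2$ this follows from \eqref{eq:crude}, because $2(\log2)\sqrt{2\pi}\,e^{9/16}<8$.

Let $\alpha>3/2$ and take $\xi,\sigma$ from Lemma~\ref{lem:sep}. Put
\[
x=\xi(w),\qquad y=\frac{x-\alpha}\sigma-\alpha,\qquad r=\alpha\frac{\phi(y)}{\phi(x)}.
\]
Then $x$ is standard normal under $p_k$, and $y$ is standard normal under $p_l$. Gibbs' inequality gives $h(a,b)\le a\log(1+r)+b\log(1+1/r)$. Hence $E_{k,l}\le\pi_kI_1+\pi_lI_2$, where
\[
I_1=\int\phi(x)\log(1+r)\,dx,\qquad I_2=\int\phi(y)\log(1+1/r)\,dy .
\]
We use the following two bounds, obtained by inserting the factor $x/\alpha\ge1$ in the integrals:
\begin{equation}\label{eq:mills}
Q(\alpha)\le\frac{\phi(\alpha)}\alpha,\qquad\int_\alpha^\infty\frac{x^2-\alpha^2}2\,\phi(x)\,dx\le\frac{\phi(\alpha)}\alpha .
\end{equation}

We first estimate $I_1$. The region $x<\alpha$ is the region $y<-\alpha$. By $\log(1+r)\le r$, it contributes at most $\alpha\sigma Q(\alpha)\le\phi(\alpha)$. For $x\ge\alpha$,
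\[
\log(1+r)\le\log(1+\alpha)+\frac{x^2-\alpha^2}2+\frac{(\alpha^2-y^2)_+}2 .
\]
For the last term, substitute $y=\alpha(v-1)$ and $x=\alpha+\sigma\alpha v$ with $v\in[0,2]$. Since $\phi(x)\le\phi(\alpha)e^{-\sigma\alpha^2v}$, this term contributes at most $\alpha\phi(\alpha)\gamma(\sigma\alpha^2)\le c_*\alpha\phi(\alpha)$. By \eqref{eq:mills},
\[
I_1\le\phi(\alpha)\Bigl(c_*\alpha+1+\frac{1+\log(1+\alpha)}\alpha\Bigr).
\]

We next estimate $I_2$. For $|y|\le\alpha$ we have $x\ge\alpha$, so $\phi(y)/r\le\phi(\alpha)/\alpha$. This region contributes at most $2\phi(\alpha)$. For $|y|>\alpha$ we have $x-\alpha=\sigma(y+\alpha)\ge-(|y|-\alpha)$, and hence
\[
x^2\ge\alpha^2+2\alpha(x-\alpha)\ge\alpha^2-2\alpha(|y|-\alpha)\ge2\alpha^2-y^2 .
\]
Thus $\log(1+1/r)\le\log(1+1/\alpha)+y^2-\alpha^2$ there. By \eqref{eq:mills},
\[
I_2\le\phi(\alpha)\Bigl(2+\frac{4+2\log(1+1/\alpha)}\alpha\Bigr).
\]
The function $\{5+\log(1+\alpha)+2\log(1+1/\alpha)\}/\alpha$ is decreasing and is less than $5$ at $\alpha=3/2$. Therefore $I_1+I_2\le(c_*\alpha+8)\phi(\alpha)$.
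\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Lemmas~\ref{lem:reduce} and \ref{lem:cstar} give \eqref{eq:alpha1}.

For \eqref{eq:alpha2} we compare the rank of the label with a geometric distribution, as in \citet{massey}. Let $u=\sum_{k<l}(\pi_k+\pi_l)Q(\akl)$. At each $w$, order the values $f_k(w)$ as $f_{(1)}\ge\dots\ge f_{(K)}$. The numbers $u^{j-1}/(1+u)^j$, $j\in[K]$, have sum at most $1$, so Gibbs' inequality gives
\[
\sum_jf_{(j)}\log\frac q{f_{(j)}}\le q\log(1+u)+\log\Bigl(1+\frac1u\Bigr)\sum_j(j-1)f_{(j)} .
\]
The last sum equals $\sum_{k<l}\min(f_k,f_l)$, whose integral is at most $u$ by \eqref{eq:crude}. Hence $\Delta[q]\le\log(1+u)+u\log(1+1/u)=g(u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prob}]
Taking $v=\Sigma_k^{-1}(\mu_l-\mu_k)$ in \eqref{eq:AB} shows that $\akl$ is at least the Euclidean norm of the random vector in the assumption. Since $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, we obtain $\E\,Q(\akl)\le\frac12(1+c^2)^{-m/2}$. The function $g$ is increasing and concave, and $\sum_{k<l}(\pi_k+\pi_l)=K-1$. The claim follows from \eqref{eq:alpha2} and the inequalities of Jensen and Markov.
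\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

In this subsection and the next, $p$ denotes the density of $\N(a,\sigma^2)$ on $\R$, and $e_1,e_2,\dots$ are the standard basis vectors.

\begin{proof}[Proof of {\rm(i)}]
The function $(c_*x+8)\phi(x)$ is decreasing for $x\ge1$, and $\sum_{k<l}\max(\pi_k,\pi_l)\le K-1$. So \eqref{eq:alpha1} gives the upper bound.

For the lower bound, let $s$ maximize \eqref{eq:gamma}. For large $\alpha$, put $\sigma=s/\alpha^2\le1$ and $a=\alpha(1+\sigma)$. On $\R^{K-1}$ define
\[
f_K(w)=\Bigl(1-\frac1\alpha\Bigr)\prod_i\phi(w_i),\qquad f_j(w)=\frac{p(w_j)}{\alpha(K-1)}\prod_{i\ne j}\phi(w_i)\quad(j<K).
\]
By \eqref{eq:AB} with the directions $e_j$ and $e_j-e_i$, we have $\alpha_{\{j,K\}}\ge a/(1+\sigma)=\alpha$ and $\alpha_{\{i,j\}}\ge a/\sqrt{1+\sigma^2}\ge\alpha$.

For $j<K$, let $A_j$ be the set where $w_j=\alpha+\sigma\alpha v$ for some $v\in[0,2]$ and $w_i<\alpha$ for all $i\ne j$. These sets are disjoint. On $A_j$ we have $(w_j-a)/\sigma=\alpha(v-1)$, so
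\[
\log\frac q{f_K}\ge\log\frac{p(w_j)}{\phi(w_j)}-\log(\alpha K)\ge\frac{\alpha^2}2v(2-v)-\log(\alpha K).
\]
All integrands in \eqref{eq:Delta} are nonnegative. Keeping only the term $k=K$ on $\bigcup_jA_j$, we obtain
\[
\frac{\Delta[q]}{(K-1)\alpha\phi(\alpha)}\ge\Bigl(1-\frac1\alpha\Bigr)(1-Q(\alpha))^{K-2}\,s\int_0^2e^{-sv-\frac{s^2v^2}{2\alpha^2}}\Bigl(\frac{v(2-v)}2-\frac{\log(\alpha K)}{\alpha^2}\Bigr)dv .
\]
If $\log K=o(\alpha^2)$, then $KQ(\alpha)\to0$ and the right-hand side tends to $\gamma(s)=c_*$.
\end{proof}

For (ii) and for Theorem~\ref{thm:barrier}, let $q_{a,\sigma}$ be the equally weighted mixture on $\R^K$ with components
\[
p_k(w)=p(w_k)\prod_{i\ne k}\phi(w_i),\qquad k\in[K].
\]
We will use the identity
\begin{equation}\label{eq:V}
\frac{\phi(a+\sigma y)}{p(a+\sigma y)}=\sigma e^{-a^2/2}V(y),\qquad V(y)\coloneqq\exp\Bigl(\frac{1-\sigma^2}2y^2-a\sigma y\Bigr).
\end{equation}

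\begin{lem}\label{lem:flat}
Let $a\ge1$, $0<\sigma\le1/2$ and $a\sigma\le2$. Then every pair in $q_{a,\sigma}$ has $\akl\ge a/\sqrt{1+\sigma^2}$, and
\[
\Delta[q_{a,\sigma}]\ge\log\Bigl(1+\frac{(K-1)\sigma\phi(a)}{200}\Bigr).
\]
\end{lem}
\begin{proof}
The first claim is \eqref{eq:AB} with $v=e_l-e_k$. Let $w\sim p_1$ and $y_i=(w_i-a)/\sigma$. By symmetry and \eqref{eq:V},
\[
\Delta[q_{a,\sigma}]=\E\log\Bigl(1+\sum_{l\ge2}\frac{V(y_1)}{V(y_l)}\Bigr).
\]
The assumptions give $V\ge e^{-8/3}$ on $\R$ and $V\le e^{5/2}$ on $[-1,0]$. Hence $\Delta[q_{a,\sigma}]\ge\E\log(1+\theta N)$, where $\theta=e^{-31/6}$ and $N$ counts the indices $l\ge2$ with $w_l\in[a-\sigma,a]$.

The variable $N$ is binomial with mean $\nu\ge(K-1)\sigma\phi(a)$. Let $N'$ be binomial with the same success probability and one trial fewer. Writing $N$ as a sum of indicators and using Jensen's inequality, we get
\[
\E\frac{\theta N}{1+\theta N}=\theta\nu\,\E\frac1{1+\theta+\theta N'}\ge\frac{\theta\nu}{1+\theta+\theta\nu}.
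\]
A second use of Jensen's inequality gives
\[
\E\log(1+\theta N)\ge-\log\E\frac1{1+\theta N}\ge\log\Bigl(1+\frac{\theta\nu}{1+\theta}\Bigr).
\]
Since $\theta/(1+\theta)>1/200$, the lemma follows.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
The upper bound follows from \eqref{eq:alpha2}. For the lower bound, apply Lemma~\ref{lem:flat} with $\beta=\max(\alpha,2)$, $\sigma=1/\beta$ and $a=\sqrt{\beta^2+1}$. All separations are at least $\beta\ge\alpha$, and
\[
\sigma\phi(a)=e^{-1/2}\frac{\phi(\beta)}\beta\ge e^{-1/2}Q(\beta)\ge e^{-1/2}Q(2)Q(\alpha).
\]
So we may take $c_0=e^{-1/2}Q(2)/200$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

Let $q'_{a,\sigma}$ be the equally weighted mixture on $\R^K$ with components
\[
p_k'(w)=\phi(w_k)\prod_{i\ne k}p(w_i),\qquad k\in[K].
\]
Given $k\ne l$, consider the affine map that exchanges $w_k$ and $w_l$ and sends every other coordinate $w_i$ to $a+\sigma w_i$. It carries $p_k$ to $p_k'$ and $p_l$ to $p_l'$. Thus $q_{a,\sigma}$ and $q'_{a,\sigma}$ are pairwise equivalent. In particular, they have the same separations $\akl$.

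\begin{lem}\label{lem:line}
There is a universal constant $C$ such that, for fixed $K\ge2$ and $a\ge1$,
\[
\lim_{\sigma\to0}\frac{\Delta[q'_{a,\sigma}]}{\sigma\phi(a)}\le C(\log K)^{3/2}.
\]
\end{lem}
\begin{proof}
Under $p_1'$ the variables $Z_l=(w_l-a)/\sigma$, $l\ge2$, are independent standard normals. The variable $(w_1-a)/\sigma$ is independent of them and has density $\sigma\phi(a+\sigma y)$. By symmetry and \eqref{eq:V},
\[
\frac{\Delta[q'_{a,\sigma}]}\sigma=\E\int_\R\phi(a+\sigma y)\log\Bigl(1+\sum_{l\ge2}\frac{V(Z_l)}{V(y)}\Bigr)dy .
\]
When $\sigma\le1/2$ and $a\sigma\le2$, we have $e^{3y^2/8-2|y|}\le V(y)\le e^{y^2/2+2|y|}$. By $\log(1+x)\le\sqrt x$, the integrand is at most
\[
e^{-3y^2/16+|y|}\sum_{l\ge2}e^{Z_l^2/4+|Z_l|},
\]
which is integrable. Dominated convergence gives
\[
\lim_{\sigma\to0}\frac{\Delta[q'_{a,\sigma}]}{\sigma\phi(a)}=\E\int_\R\log\bigl(1+e^{(R^2-y^2)/2}\bigr)dy,\qquad R\coloneqq\Bigl(2\log\sum_{l\ge2}e^{Z_l^2/2}\Bigr)^{1/2}.
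\]
The integrand is at most $\log2+R^2/2$ for $|y|\le R$, and at most $e^{-(|y|-R)^2/2}$ for $|y|>R$. The inner integral is therefore at most $R^3+2R\log2+\sqrt{2\pi}$.

Finally, $R^2\le2\log K+\max_lZ_l^2$, so a union bound gives $P(R^2>4\log K+x)\le e^{-x/2}$ for $x\ge0$. Hence $\E R^3=O((\log K)^{3/2})$, which proves the lemma.
\end{proof}

To finish, fix $a=2\alpha+1$. For small $\sigma$, Lemma~\ref{lem:flat} shows that all separations are at least $\alpha$, and it gives
\[
\liminf_{\sigma\to0}\frac{\Delta[q_{a,\sigma}]}{\sigma\phi(a)}\ge\frac{K-1}{200}\ge\frac K{400}.
\]
By Lemma~\ref{lem:line}, the mixtures $q=q_{a,\sigma}$ and $q'=q'_{a,\sigma}$ satisfy Theorem~\ref{thm:barrier} with $c_1=1/(800C)$ once $\sigma$ is small enough. \qed

\end{document}
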